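\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\rr}{\mathbb{R}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Pool}{Pool}
\DeclareMathOperator{\Norm}{Norm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Div}{Div}
\newcommand{\NNR}{\operatorname{NN}^{\ReLU}}
\newcommand{\NNP}{\operatorname{NN}^{\ReLU+\Pool}}
\newcommand{\NNN}{\operatorname{NN}^{\ReLU+\Pool+\Norm}}

\title{Do Neural Networks Lose Anything By Not Branching?\\
Exact Supports and Exact Values at Polynomial Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
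\maketitle

\begin{abstract}
A feedforward network is built from continuous units, whereas an algorithm over the reals may branch on the sign of any intermediate result. We prove that branching can be removed at polynomial cost whenever topology permits. First, every open subset of $\rr^d$ decided by a program with $S$ arithmetic operations and sign tests is exactly the set on which some ReLU network with bilinear pooling, of size $O(d^3S)$, is non-zero. Second, every continuous function computed by such a program, now also allowing square roots, is computed exactly by a network of size $O(d^3S)$ with ReLU, pooling and one type of continuous normalization unit. Both results have converses, so they characterize what these architectures can do at polynomial size. It follows that a compactly supported function can be approximated uniformly, with its support implemented exactly, at an extra cost independent of the accuracy. Finally, we prove exponential lower bounds, valid for all depths and all real weights, showing that neither pooling nor normalization can be omitted.
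\end{abstract}

\section{Introduction}

Suppose that a function $f:\rr^d\to\rr^D$ vanishes outside a bounded open set $U$. The standard example is the distance function
\[
x\mapsto \operatorname{dist}(x,\rr^d\setminus U).
\]
Kratsios and Zamanlooy \cite{KZ} asked which networks can approximate such a function while also implementing its support. They showed that ReLU networks with bilinear pooling can do so when the support is replaced by an enclosing cube, and they asked what the pooling layers contribute. Two stronger goals lie behind this result: to implement the support \emph{itself}, and to implement the function \emph{itself}, with a network of reasonable size.

There are two evident obstacles. The first is topological. Networks are continuous, so the function must be continuous and the set where it is non-zero must be open. The second is computational. A small network is a fast algorithm, so the function or the set must have one. Our question is whether there is a third obstacle.

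There is reason to expect one, because fast algorithms \emph{branch}. Their intermediate results jump even when their output does not, and no network can reproduce a jump. Hertrich and Sering \cite{HS} identify this as the reason why networks might be weaker than strongly polynomial algorithms. The analogous obstacle for monotonicity is real: some monotone Boolean functions have circuits of polynomial size but need exponentially many monotone gates \cite{Tardos}.

We show that for continuity there is no third obstacle. Algorithms are modelled by \emph{programs}, that is, circuits with real constants, the operations $+,-,\times,\div$, square roots and exact sign tests. A program is \emph{root-free} if it takes no square roots, and \emph{constant-free} if its only constant is $1$. Section~\ref{s_prelim} has the definitions. Unless stated otherwise, implied constants are absolute.

\begin{thrm}[Exact Support Implementation by ReLU Networks with Bilinear Pooling]\label{thm_support}
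Let $U\subseteq\rr^d$ be an open set decided by a root-free program of size $S$. There is a network $m\in\NNP$ with the following properties.
\begin{enumerate}
\item[(i)] \textbf{Exact Support:} $m(x)>0$ for every $x\in U$, and $m(x)=0$ for every $x\notin U$.
\item[(ii)] \textbf{Size:} $m$ has size $O(d^3S)$.
\item[(iii)] \textbf{Uniformity:} If the program is constant-free, then $m$ has weights in $\{0,\pm\frac12,\pm1,\pm2\}$ and can be written down from the program in polynomial time.
\end{enumerate}
Conversely, if $g\in\NNP$ has size $T$, then $\{g\neq0\}$ is open and is decided by a root-free program of size $O(T)$.
\end{thrm}

\paragraph{From Exact Supports to Exact Values}
Networks in $\NNP$ are piecewise polynomial, so exact values require a further unit. Bilinear pooling is commonly followed by a signed square root and a normalization \cite{Lin}. We use a continuous combination of the two, namely the first coordinate of the map $z\mapsto z/\sqrt{\|z\|_\infty}$ on $\rr^2$:
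\[
\Norm(a,b):=\frac{a}{\sqrt{\max\{|a|,|b|\}}},\qquad \Norm(0,0):=0 .
\]
Our main result says that this one unit is enough to remove all branching.

\begin{thrm}[Elimination of Branching for Continuous Functions]\label{thm_values}
Let $X$ be $\rr^d$, or any closed subset of $\rr^d$ decided by a program of size at most $S$. Let $f$ be computed by a program of size at most $S$, and suppose that the restriction of $f$ to $X$ is continuous. There is a network $\hat f\in\NNN$ with the following properties.
\begin{enumerate}
\item[(i)] \textbf{Exact Values:} $\hat f(x)=f(x)$ for every $x\in X$.
\item[(ii)] \textbf{Size:} $\hat f$ has size $O(d^3S)$.
\item[(iii)] \textbf{Uniformity:} If the programs are constant-free, then $\hat f$ has weights in $\{0,\pm\frac12,\pm1,\pm2\}$ and can be written down from them in polynomial time.
\end{enumerate}
Conversely, every network of size $T$ in $\NNN$ is continuous and is computed by a program of size $O(T)$.
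\end{thrm}

No modulus of continuity is assumed, the constants may be arbitrary real numbers, and the program may have exponentially many branches. Since $\hat f$ is continuous on all of $\rr^d$, the theorem is also a Tietze extension theorem which preserves complexity.

\paragraph{Approximation with the Exact Support}
Returning to the problem of \cite{KZ}, we find that the support need not be discretized, and that its cost is simply added to the cost of approximation.

\begin{thrm}[Uniform Approximation + Exact Support]\label{thm_approx}
Let $U\subseteq \rr^d$ be a bounded open set decided by a root-free program of size $S$. Let $f:\rr^d\to\rr^D$ be continuous and vanish outside $U$. Let $\epsilon>0$, and let $g\in\NNP$ have size $T$ and satisfy $\sup_U\|f-g\|_\infty\le\epsilon$. There is an $\hat f\in\NNP$ with the following properties.
\begin{enumerate}
\item[(i)] \textbf{Approximation:} $\sup_{\rr^d}\|f-\hat f\|_\infty\le2\epsilon$.
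\item[(ii)] \textbf{Support:} $\hat f$ vanishes outside $U$ and its essential support is $\overline U$.
\item[(iii)] \textbf{Size:} $\hat f$ has size $T+O(d^3S+D)$.
\end{enumerate}
\end{thrm}

For Lipschitz $f$, Yarotsky's construction \cite{Yarotsky} gives $T=O(\epsilon^{-d/2})$, with a constant depending on $d$, $D$, the diameter of $U$ and the Lipschitz constant.

\paragraph{Both Extra Units Are Needed}
ReLU networks plainly cannot implement a curved support. The next result shows that the extra units are needed even on the real line, for targets which ReLU networks do implement at some finite size. Put
\[
U_n:=\bigcup_{\substack{0\le j<4^n\\ j\text{ even}}}\bigl(2^{-n}\sqrt{j},\,2^{-n}\sqrt{j+1}\bigr),
\qquad f_n(x):=\operatorname{dist}(x,\rr\setminus U_n).
\]

\begin{prop}[Exponential Separations for All Depths and All Real Weights]\label{prop_sep}
\hfill
\begin{enumerate}
\item[(i)] \textbf{Pooling:} The set $\overline{U_n}$ is the essential support of a network of size $O(n)$ in $\NNP$. Every network in $\NNR$ with this essential support has size $\Omega(2^n/\sqrt n)$.
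\item[(ii)] \textbf{Normalization:} The function $f_n$ is computed by a network of size $O(n)$ in $\NNN$. Every network in $\NNP$ computing it has size $\Omega(2^n/\sqrt n)$.
\end{enumerate}
\end{prop}

\subsection{Connection to Earlier Literature}

The closest results concern piecewise linear functions. Hertrich and Sering \cite{HS} removed branching from the computation of maximum flows. They asked, as did Hertrich and Loho \cite{HL}, whether an efficiently computable continuous piecewise linear function can require large ReLU networks. Huybrechs \cite{Huybrechs} compiles certain conditional statements with continuous output into ReLU networks. Recently, ReLU networks of polynomial size were obtained for the support functions of all integral polytopes over which one can optimize in polynomial time \cite{VEF}. That paper also reports a related theorem for positively homogeneous piecewise linear functions with integer coefficients of polynomial bit length. These results start from a Boolean circuit and need only ReLU units, but they require linear pieces with integer coefficients. Theorem~\ref{thm_values} has neither restriction, and Proposition~\ref{prop_sep} shows that ReLU units do not suffice at this generality. Other recent work determines the depth needed for exact representation when the size is unrestricted \cite{Two,PP}.

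Without its size bound, Theorem~\ref{thm_support} is the \emph{finiteness theorem} of real algebraic geometry: an open semialgebraic set is a finite union of sets defined by strict polynomial inequalities \cite[Theorem 2.7.2]{BCR}. The usual proof treats each sign condition separately, and a program of size $S$ can have exponentially many of them. Similarly, bounded quotients such as $\Norm$ are familiar from the theory of real closed rings \cite{SM}, which is not concerned with size. We know of no earlier polynomial bound for either theorem.

Several ingredients of our proof are borrowed. Gabrielov and Vorobjov \cite{GV} relax equations and tighten inequalities along a hierarchy of fixed tolerances in order to study homotopy types. Proposition~\ref{prop_scales} is a quantitative form of Abhyankar's bound on the rank of a valuation \cite{Abhyankar}, and Proposition~\ref{prop_stable} is an effective \L{}ojasiewicz inequality in the spirit of \cite{Solerno}. Producing tiny numbers by repeated squaring is standard; see, for example, \cite{EY}. The lower bounds use the dimension argument of Shoup and Smolensky \cite{SS}. The new step is to let the network \emph{choose its own tolerances}, continuously, from the errors of its earlier attempts, and to show that this process ends after $d+1$ stages.

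\subsection*{Organization of Paper}
Section~\ref{s_prelim} defines the two models and recalls the facts that we cite. Section~\ref{s_cascade} gives the construction behind both main theorems, and Section~\ref{s_proofs} derives the results stated above. Section~\ref{s_discussion} gives an application to fixed points and describes the limitations. The supporting statements are proved in the appendix.

\section{Preliminaries}\label{s_prelim}

We write $\|\cdot\|$ for the Euclidean norm, and $\sgn(t)\in\{-1,0,1\}$ for the sign of $t$. The essential support of a function is the complement of the largest open set on which it vanishes almost everywhere.

\subsection{Feedforward Networks}

A \emph{network} on $\rr^d$ is a finite list of units, some of which are designated as outputs. The first $d$ units are the inputs. Every later unit is formed from earlier units $a,b$ as one of
\[
\alpha a+\beta b+\gamma,\qquad \ReLU(a):=\max\{a,0\},\qquad \Pool(a,b):=ab,\qquad \Norm(a,b),
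\]
where $\alpha,\beta,\gamma\in\rr$ are \emph{weights}. The \emph{size} is the number of units. The superscripts in $\NNR$, $\NNP$ and $\NNN$ list the permitted non-affine units. Since $|\Norm(a,b)|\le\sqrt{|a|}$, all four operations are continuous everywhere. By carrying values forward, a network of size $T$ can be arranged in layers with width and depth $O(T)$.

\begin{ex}[Small Networks]
The functions $\max$, $\min$, $|\cdot|$ and $\clip(t,r):=\max\{-r,\min\{t,r\}\}$ have networks of constant size in $\NNR$. The power $t^{2^n}$ needs $n$ pooling units. Moreover,
\[
\sqrt{|t|}=\Norm(|t|,|t|),\qquad \frac1{\max\{1,|t|\}}=\Norm(1,t)^2 .
\]
\end{ex}

\subsection{Programs over the Reals}

A \emph{program} on $\rr^d$ is a finite list of gates, one of which is the output. The first $d$ gates are the inputs. Every later gate is a real constant, or is formed from earlier gates $a,b$ as
\[
a+b,\qquad a-b,\qquad ab,\qquad a\div b,\qquad \sqrt{|a|},\qquad\text{or}\qquad\sgn(a),
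\]
with the convention $a\div0=0$. Gates of the last kind are \emph{tests}. The \emph{size} is the number of gates. A program \emph{decides} a set if it computes its indicator function. Programs simulate Blum--Shub--Smale machines with polynomial overhead in the running time \cite[Chapter 18]{BCSS}.

\begin{ex}[Continuous Functions Computed by Branching]
The area of the convex hull of $n$ points in the plane is a continuous function of the points. The Fr\'echet distance between two polygonal curves is a continuous function of their vertices. Both have programs of polynomial size, the latter by \cite{AG}. Theorem~\ref{thm_values} therefore gives exact networks of polynomial size for both.
\end{ex}

\subsection{Semialgebraic Geometry}

Call $Z\subseteq\rr^\ell$ \emph{$N$-definable} if $Z=\{t:\exists y\in\rr^N\ \Phi(t,y)\}$, where $\Phi$ is a finite Boolean combination of sign conditions on real polynomials of degree at most $4$. Call the description \emph{integral} if all coefficients lie in $\{0,\pm1,\pm2\}$.

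\begin{fact}[{Quantifier Elimination \cite[Theorem 14.16]{BPR}}]\label{fact_qe}
There is an absolute constant $c$ such that every $N$-definable subset of $\rr^\ell$ is a finite Boolean combination of sign conditions on polynomials of degree at most $2^{cN}$. If the description is integral, these polynomials can be taken to have integer coefficients of bit length at most $2^{cN\ell}$.
\end{fact}

\begin{fact}[{Dimension \cite[Section 2.8]{BCR}}]\label{fact_dim}
A finite union of images of semialgebraic maps $\rr^d\to\rr^{d+1}$ has empty interior.
\end{fact}

\section{The Tolerance Cascade}\label{s_cascade}

Fix a program of size at most $S$ computing $f:\rr^d\to\rr$. For Theorem~\ref{thm_support}, $f$ is the indicator function of $U$. The construction has three steps.

\medskip\noindent\textbf{Step 1: Preparing the program.}
Represent each gate by a numerator and a positive denominator. Sums, differences and products follow the usual rules. For the remaining gates use
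\[
\frac ab\div\frac{a'}{b'}=\frac{aa'b'}{b\,(a'^2+1-\sgn(a')^2)},\qquad
\sqrt{\Bigl|\frac ab\Bigr|}=\frac{\sqrt{|ab|}}{b},\qquad
\sgn\Bigl(\frac ab\Bigr)=\frac{\sgn(a)}1 .
\]
This gives a program without divisions, with gates $A,B$ such that $B>0$ and $f=A/B$ on $\rr^d$. Append the tests $\sgn(A)$ and $\sgn(B)$, and let $\sgn(P_1),\dots,\sgn(P_r)$ be all the tests, in order. Reusing these tests, append gates computing the \emph{defect}
\[
E:=\sum_{i=1}^r\bigl(1-\sgn(P_i)^2\bigr)P_i^2 .
\]
Being root-free or constant-free is preserved. We enlarge $S$ by a constant factor so that it bounds the size of this prepared program.

A \emph{pattern} is a vector $\sigma\in\{-1,0,1\}^r$. For a gate $G$, let $G^\sigma:\rr^d\to\rr$ be the function computed at $G$ when, for every $i$, the $i$th test is replaced by the constant $\sigma_i$. We call $G^\sigma$ a \emph{frozen gate}. There are finitely many frozen gates, and each is continuous and semialgebraic. Although $E$ is identically zero, $E^\sigma=\sum_{i:\,\sigma_i=0}(P_i^\sigma)^2$ need not be.

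We say that $\sigma$ \emph{has margin $\tau$ at $x$} if $\sigma_iP_i^\sigma(x)\ge\tau$ whenever $\sigma_i\ne0$. The \emph{true pattern} of $x$ lists the actual outcomes of the tests on input $x$. Induction along the tests gives
\begin{equation}\label{eq_true}
\sigma\text{ has a positive margin at }x\ \text{ and }\ E^\sigma(x)=0
\quad\Longrightarrow\quad \sigma\text{ is the true pattern of }x .
\end{equation}

\medskip\noindent\textbf{Step 2: Running the program with a tolerance.}
Let $K\ge2$ be a power of two, to be fixed below. For $0<\tau\le\frac12$, the \emph{$\tau$-run} on $x$ evaluates the gates in order, except that a test whose argument has value $p$
\[
\text{returns }\sgn(p)\text{ if }|p|>\tau,\qquad
\text{returns }0\text{ if }|p|<\tau^K,\qquad
\text{aborts the run otherwise.}
\]
A run which does not abort is \emph{complete}. Its outcomes form a pattern $\sigma$ with margin $\tau$ at $x$, its gate values are $G^\sigma(x)$, and $E^\sigma(x)\le S\tau^{2K}$. A run is \emph{clean} if no argument $p$ that it tests satisfies $\tau^K/2<|p|<2\tau$. Clean runs are complete.

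A network cannot compute the values in a run. It can, however, compute them up to a common factor which vanishes when the run aborts.

\begin{lem}[Simulation of a tolerant run]\label{lem_run}
Put $M:=2^{S+3}K$. There is a network of size $O(S+\log K)$ which, on input $(x,\tau)\in\rr^d\times[0,\frac12]$, outputs a \emph{level} $s\in[0,1]$ and a number $\widetilde G$ for each gate $G$, such that:
\begin{enumerate}
\item[(i)] if $\tau=0$ or the $\tau$-run aborts, then $s=0$ and every $\widetilde G$ is $0$;
\item[(ii)] if the $\tau$-run is complete with pattern $\sigma$, then $s>0$ and $\widetilde G=s\,G^\sigma(x)$;
\item[(iii)] if the $\tau$-run is clean, then $s\ge\tau^M$.
\end{enumerate}
If the program is root-free, the network lies in $\NNP$.
\end{lem}

\medskip\noindent\textbf{Step 3: Letting the network choose its tolerances.}
A fixed tolerance will sometimes mistake a small number for zero. The defect records the size of this mistake, and we use it as the next tolerance. Let $0<\kappa\le1/(2S)$, to be fixed below. Define
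\begin{equation}\label{eq_cascade}
\delta_0:=\frac{\kappa}{1+\|x\|^2},\qquad
\tau_{k,j}:=\delta_k^{\,K^{3j}},\qquad
\delta_{k+1}:=\max_{0\le j\le d}\widetilde E_{k,j}\qquad(0\le k,j\le d).
\end{equation}
Here $s_{k,j}$ and $\widetilde G_{k,j}$ denote the outputs of Lemma~\ref{lem_run} on $(x,\tau_{k,j})$. We call this the \emph{tolerance cascade}, and the $d+1$ runs with first index $k$ form its $k$th \emph{stage}. If $\delta_k=0$, then all outputs of stage $k$ vanish and $\delta_{k+1}=0$.

\subsection{Properties of the Tolerance Cascade}

We show in the appendix that $K$ and $\kappa$ can be fixed, with
\[
\log_2K=O(dS),
\]
so that the next two propositions hold. For constant-free programs one can take $K=2^{c_1dS}$ and $\kappa=2^{-2^{c_2d^2S}}$, with absolute integer constants $c_1,c_2$.

There may be exponentially many frozen gates. Nevertheless, at any one point, their small non-zero values occupy at most $d$ widely separated scales.

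\begin{prop}[At most $d$ scales]\label{prop_scales}
There is no point $x\in\rr^d$ for which some frozen gates $q_0,\dots,q_d$ satisfy
\[
0<|q_0(x)|\le2\kappa\qquad\text{and}\qquad 0<|q_{i+1}(x)|\le|q_i(x)|^K\quad(0\le i<d).
\]
\end{prop}

The second property is the only place where openness and continuity are used.

\begin{prop}[Nearly true patterns give reliable answers]\label{prop_stable}
Suppose that
\begin{equation}\label{eq_near}
0<\tau\le\kappa,\qquad \|x\|\le1/\tau,\qquad \sigma\text{ has margin }\tau\text{ at }x,\qquad E^\sigma(x)\le\tau^K .
\end{equation}
\begin{enumerate}
\item[(i)] In the setting of Theorem~\ref{thm_support}: if $\sigma$ assigns $1$ to the test $\sgn(A)$, then $x\in U$.
\item[(ii)] In the setting of Theorem~\ref{thm_values}: if $x\in X$, then $B^\sigma(x)\ge\tau$ and $|A^\sigma(x)/B^\sigma(x)-f(x)|\le\tau$.
\end{enumerate}
\end{prop}

Applying Proposition~\ref{prop_scales} once within a stage, and once across the stages, yields the following.

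\begin{prop}[The cascade terminates]\label{prop_end}
For every $x\in\rr^d$:
\begin{enumerate}
\item[(i)] every complete run of the cascade satisfies \eqref{eq_near}, with its own tolerance and pattern;
\item[(ii)] every stage $k$ with $\delta_k>0$ contains a clean run;
\item[(iii)] there is a $k^*\le d$ such that $\delta_k>0$ for $k\le k^*$ and $\delta_k=0$ for $k^*<k\le d+1$.
\end{enumerate}
\end{prop}

Each tolerance in a stage is obtained from the previous one by $3\log_2K$ squarings. Given $x$ and $\delta_0$, the cascade is therefore a network of size
\begin{equation}\label{eq_size}
(d+1)^2\cdot O(S+\log K)=O(d^3S).
\end{equation}

\section{Proofs of the Main Results}\label{s_proofs}

The converse statements in Theorems~\ref{thm_support} and~\ref{thm_values} are immediate. Each unit is continuous and has a program of constant size, and only $\Norm$ needs a square root.

\subsection{Establishing Theorems~\ref{thm_support} and~\ref{thm_approx}: Exact Supports}

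\begin{proof}[Proof of Theorem~\ref{thm_support}]
Let $H$ be the gate $\sgn(A)$, and put
\[
m_0(x):=\sum_{k,j=0}^d\ReLU(\widetilde H_{k,j}).
\]
If $m_0(x)>0$, then some complete run assigns $1$ to $H$. Propositions~\ref{prop_end}(i) and~\ref{prop_stable}(i) give $x\in U$. Conversely, let $x\in U$, and take a clean run in stage $k^*$, with pattern $\sigma$. Its level is positive and $\delta_{k^*+1}=0$, so $E^\sigma(x)=0$. By \eqref{eq_true}, $\sigma$ is the true pattern of $x$. It therefore assigns $1$ to $H$, and $m_0(x)>0$.

By \eqref{eq_size}, $m_0$ is a network of size $O(d^3S)$ in $\NNP$ with inputs $x$ and $\delta_0$. It remains to remove the division in $\delta_0=\kappa/(1+\|x\|^2)$. Represent every unit by a numerator and a positive denominator, using $\ReLU(a/b)=\ReLU(a)/b$ for $b>0$. This multiplies the size by a constant. Let $m$ be the numerator of $m_0$. This proves (i) and (ii).

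Apart from $\kappa$ and the constants of the program, the construction is explicit and uses only the weights listed in (iii). In the constant-free case, $\kappa$ is obtained from $\frac12$ by $O(d^2S)$ squarings. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_approx}]
Take $m$ from Theorem~\ref{thm_support}. The set $C:=\{x:\|f(x)\|_\infty\ge\epsilon\}$ is a compact subset of $U$, so there is a $\Lambda>0$ with $\Lambda m\ge\|g\|_\infty$ on $C$. Put $h_i:=\clip(g_i,\Lambda m)$ for $i\le D$.

On $C$ we have $h=g$, and outside $U$ we have $h=f=0$. On $U\setminus C$, the number $h_i$ lies between $0$ and $g_i$, both of which are within $\epsilon$ of $f_i$. Hence $\|h-f\|_\infty\le\epsilon$ everywhere.

The sets $\{x\in U:h_1(x)+\eta m(x)=0\}$ are disjoint for distinct $\eta$, so all but countably many of them have measure zero. Choose such an $\eta>0$ with $\eta\sup m\le\epsilon$, and set $\hat f:=h+(\eta m,0,\dots,0)$. Then $\hat f$ vanishes outside $U$ and is non-zero almost everywhere in $U$. Properties (i)--(iii) follow.
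\end{proof}

\subsection{Establishing Theorem~\ref{thm_values}: Exact Values}

Stage $k^*$ provides $f(x)$ only as a quotient whose denominator may be arbitrarily small. The next lemma evaluates a quotient as long as it is bounded by some small power of its denominator. We will show that the \emph{difference between consecutive stages} obeys such a bound.

\begin{lem}[Continuous division]\label{lem_div}
For every $n\ge1$ there is a network $\Div_n\in\NNN$ of size $O(n)$ such that $\Div_n(0,0)=0$ and
\[
\Div_n(u,w)=u/w\qquad\text{whenever }w>0\text{ and }|u/w|\le2w^{1/2^n}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm_values}]
\textbf{Step 1: The network.}
Compute $\delta_0=\kappa\Norm(1,1+\|x\|^2)^2$ and then the cascade. For $0\le k,j\le d$, compute
\[
\lambda_{k,j}:=\frac{s_{k,j}\widetilde B_{k,j}}{\max\{1,|\widetilde B_{k,j}|\}},\qquad
w_k:=\delta_k\sum_{j=0}^d\lambda_{k,j},\qquad
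z_k:=\delta_k\sum_{j=0}^d\frac{s_{k,j}\widetilde A_{k,j}}{\max\{1,|\widetilde B_{k,j}|\}} .
\]
Put $R:=4MK^{3d}$ and $n:=\log_2(2R^2K)$. Thus $R$ is a power of two and $n$ is an integer of order $O(d^2S)$. Compute $\Lambda:=((1+\|x\|^2)/\kappa)^R=\delta_0^{-R}$, and set
\[
c_0:=\frac{\Lambda z_0}{\max\{1,|\Lambda w_0|\}},\qquad
c_k:=c_{k-1}+\Div_n(z_k-w_kc_{k-1},\,w_k)\quad(1\le k\le d).
\]
Let $\hat f:=c_d$. By \eqref{eq_size} and Lemma~\ref{lem_div}, its size is $O(d^3S+dn)=O(d^3S)$. This proves (ii). Statement (iii) follows as for Theorem~\ref{thm_support}, with $1/\kappa$ obtained by repeatedly squaring $2$.

\medskip\noindent\textbf{Step 2: The error of one stage.}
Fix $x\in X$ and $k\le k^*$. Aborted runs contribute nothing to $w_k$ or $z_k$. For a complete run $j$ of stage $k$, with pattern $\sigma$, write
\[
v_j:=A^\sigma(x)/B^\sigma(x),\qquad e_j:=E^\sigma(x).
\]
Propositions~\ref{prop_end}(i) and~\ref{prop_stable}(ii) give $B^\sigma(x)\ge\tau_{k,j}$. Hence $v_j$ is defined and $0<\lambda_{k,j}\le s_{k,j}$. Condition \eqref{eq_near} remains true when $\tau_{k,j}$ is replaced by any positive $\tau\in[e_j^{1/K},\tau_{k,j}]$. Letting $\tau$ decrease to $e_j^{1/K}$ in Proposition~\ref{prop_stable}(ii), we obtain
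\begin{equation}\label{eq_onerun}
|v_j-f(x)|\le e_j^{1/K}\le\tau_{k,j}\le\delta_k .
\end{equation}

Some run $j$ of the stage is clean. For that run, Lemma~\ref{lem_run}(iii) gives $\widetilde B_{k,j}\ge\tau_{k,j}^{M+1}$, and so $\lambda_{k,j}\ge\tau_{k,j}^{2M+1}\ge\delta_k^{3MK^{3d}}$. Therefore
\begin{equation}\label{eq_weight}
w_k\ge\delta_k^R>0 .
\end{equation}
The quotient $F_k:=z_k/w_k$ is the average of the numbers $v_j$ with weights $\lambda_{k,j}$. Put $\epsilon_k:=|F_k-f(x)|$. By \eqref{eq_onerun}, $\epsilon_k\le\delta_k\le1$. Since $(d+1)\delta_k\le1$ and $\lambda_{k,j}\le s_{k,j}\le s_{k,j}^{1/K}$, we also have
\[
w_k\epsilon_k\le\delta_k\sum_j\lambda_{k,j}e_j^{1/K}\le\max_j\,(s_{k,j}e_j)^{1/K}=\delta_{k+1}^{1/K},
\]
where $j$ ranges over the complete runs. Thus $\epsilon_k^{2R}\le\delta_k^R\epsilon_k\le w_k\epsilon_k\le\delta_{k+1}^{1/K}$. In summary,
\begin{equation}\label{eq_error}
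\epsilon_k\le\min\bigl\{\delta_k,\ \delta_{k+1}^{1/(2RK)}\bigr\}.
\end{equation}

\medskip\noindent\textbf{Step 3: Passing from one stage to the next.}
By \eqref{eq_weight}, $\Lambda w_0\ge1$, so $c_0=F_0$. Let $1\le k\le k^*$, and suppose that $c_{k-1}=F_{k-1}$. By \eqref{eq_error} and \eqref{eq_weight},
\[
\Bigl|\frac{z_k-w_kc_{k-1}}{w_k}\Bigr|=|F_k-F_{k-1}|\le\epsilon_k+\epsilon_{k-1}
\le2\delta_k^{1/(2RK)}\le2w_k^{1/(2R^2K)}=2w_k^{1/2^n}.
\]
Lemma~\ref{lem_div} gives $c_k=F_k$. By induction, $c_{k^*}=F_{k^*}$. This equals $f(x)$ by \eqref{eq_error}, because $\delta_{k^*+1}=0$. For $k>k^*$ we have $w_k=z_k=0$, and so $c_k=c_{k-1}$. Hence $\hat f(x)=f(x)$, which proves (i).
\end{proof}

\subsection{Establishing Proposition~\ref{prop_sep}: The Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop_sep}]
For $0<x<1$, binary search finds $j=\lfloor4^nx^2\rfloor$ with $O(n)$ gates and no roots. The point $x$ lies in $U_n$ exactly when $j$ is even and $4^nx^2\ne j$. In that case,
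\[
f_n(x)=\min\bigl\{x-2^{-n}\sqrt j,\ 2^{-n}\sqrt{j+1}-x\bigr\}.
\]
Theorems~\ref{thm_support} and~\ref{thm_values} give the two upper bounds.

For either lower bound, consider a network of size $T$, with weight vector $w\in\rr^W$, where $W\le3T$. For each odd prime $p<4^n$, the number $\beta_p:=2^{-n}\sqrt p$ is the right endpoint of a component of $U_n$. All units are piecewise polynomial in $x$, with finitely many pieces. So on some interval $(\beta_p-\eta,\beta_p)$, every ReLU unit acts either as the identity or as zero. On that interval the output is $\Gamma_p(x,w)$, for an integer polynomial $\Gamma_p$ of total degree at most $2^T$.

In case (i), $\Gamma_p(\cdot,w)$ is affine, is not identically zero, and vanishes at $\beta_p$ by continuity. In case (ii), $\Gamma_p(x,w)=\beta_p-x$ identically in $x$. In both cases we can write
\[
\beta_p=a_p(w)/b_p(w),\qquad b_p(w)\neq0,
\]
with integer polynomials $a_p,b_p$ of degree at most $2^T$.

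Let $\rho$ be the number of these primes. Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ \cite{Besicovitch}. As $I$ ranges over the sets of these primes, the $2^\rho$ numbers
\[
\prod_{p\in I}a_p(w)\prod_{p\notin I}b_p(w)=\Bigl(\prod_pb_p(w)\Bigr)\prod_{p\in I}\beta_p
\]
are therefore linearly independent over $\mathbb Q$. They lie in the rational span of the monomials in $w$ of degree at most $\rho2^T$. Hence $2^\rho\le(\rho2^T+1)^{3T}$, and so $\rho\le3T(T+2n+1)$. Chebyshev's bound $\rho=\Omega(4^n/n)$ now gives $T=\Omega(2^n/\sqrt n)$.
\end{proof}

\section{Discussion}\label{s_discussion}

\subsection{What Does Bilinear Pooling Contribute?}

For the discretized supports of \cite{KZ}, pooling can be avoided. A cube has the ReLU mask $\ReLU(r-\|x\|_\infty)$, and the proof of Theorem~\ref{thm_approx} applies a mask by clipping, which needs only ReLU units. For exact supports the answer is different. Pooling can save exponentially many units, by Proposition~\ref{prop_sep}(i). Once pooling is available, Theorem~\ref{thm_support} shows that adding divisions, threshold units or hard gating saves at most a factor $O(d^3)$ in describing an open set.

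\subsection{Does the Result Matter Outside Deep Learning?}

The class FIXP of Etessami and Yannakakis \cite{EY} captures the exact computation of Nash equilibria with three or more players. It is defined through fixed points of circuits without tests, which guarantees that the maps are continuous. Theorem~\ref{thm_values} shows that nothing is lost by this restriction: finding a fixed point of a continuous map given by a branching program reduces to a problem in FIXP.

\begin{cor}[Fixed points of branching programs]
Given constant-free programs for the coordinates of a continuous map $F:[0,1]^d\to[0,1]^d$, one can construct in polynomial time a circuit over $\{+,-,\times,\max\}$, with rational constants, which maps a box $[0,1]^d\times[-1,1]^q$ to itself and whose fixed points project bijectively onto those of $F$.
\end{cor}

\begin{proof}
We replace each normalization by an auxiliary fixed-point variable, as with the pseudogates of \cite{FHHH}. Theorem~\ref{thm_values}(iii) gives a network for $F$ on the cube, of some size $T$. There, all of its units are bounded in absolute value by $\Lambda:=8^{2^T}$, which is computed by repeated squaring. For fixed $a,b$, the function
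\[
\phi_{a,b}(t):=t|t|\max\{|a|,|b|\}-a|a|+t\ReLU(t^2-|a|)
\]
is strictly increasing and vanishes at $t=\Norm(a,b)$. Replace each unit $\Norm(a,b)$ by $\Lambda y$, where $y\in[-1,1]$ is a new variable, and map $y$ to $\clip(y-\phi_{a,b}(\Lambda y),1)$. Map $x$ to the output of the modified network, truncated coordinatewise to $[0,1]$.

If $a$ and $b$ have their correct values, then $y$ is fixed exactly when $\Lambda y=\Norm(a,b)$. By induction along the network, all new variables are fixed exactly when they give the correct values of the replaced units. In that case $x$ is mapped to $F(x)$.
\end{proof}

\subsection{What Is Not Settled?}

Our networks work in exact real arithmetic. Their internal values can be extremely small, and we make no claim about rounding errors or training. We do not know whether the factor $d^3$ can be removed, or whether Theorem~\ref{thm_support} holds for programs with square roots. We also do not settle the question of \cite{HS} for networks with ReLU units alone and piecewise linear functions with arbitrary rational slopes. The function $f_n$ of Proposition~\ref{prop_sep} does not answer it, since evaluating $f_n$ requires square roots.

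\section*{Conclusion}

Up to a factor $O(d^3)$, the size of the smallest ReLU network with bilinear pooling that is non-zero exactly on a given open set equals the arithmetic cost of deciding that set. With a continuous normalization unit, the same holds for the exact computation of continuous functions. Both statements rest on one principle: however many branches a program has, a point of $\rr^d$ can be close to its decision boundaries at no more than $d$ widely separated scales, and a network can pass through these scales one at a time.

\appendix
\section{Appendix: Proof Details}

\subsection{Proofs of the Propositions on the Tolerance Cascade}

Propositions~\ref{prop_scales} and~\ref{prop_stable} both follow from one lemma. For $K\ge2$ and $0<\gamma<1$, define the \emph{cusp}
\[
C_\ell(K,\gamma):=\{t\in\rr^\ell:\ 0<t_1\le\gamma,\ \ 0<t_{i+1}\le t_i^K\ \text{ for }1\le i<\ell\}.
\]
It has non-empty interior, and it shrinks as $K$ increases or $\gamma$ decreases.

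\begin{lem}[A definable set contains or misses a thin cusp]\label{lem_cusp}
Let $Z\subseteq\rr^\ell$ be $N$-definable, and let $K\ge2^{cN}+1$, with $c$ as in Fact~\ref{fact_qe}. There is a $\gamma\in(0,1)$ such that $C_\ell(K,\gamma)$ is either contained in $Z$ or disjoint from $Z$. If the description of $Z$ is integral, one can take $\gamma=2^{-2^{c'N\ell}}$, with an absolute constant $c'$.
\end{lem}

\begin{proof}
Put $\Delta:=2^{cN}$. By Fact~\ref{fact_qe}, it suffices to show that a non-zero polynomial $Q=\sum_\beta Q_\beta t^\beta$ of degree at most $\Delta$ has constant sign on the cusp when $\gamma$ is small.

Among the exponents occurring in $Q$, choose $\alpha$ by minimizing the last coordinate, then the one before it, and so on. Let $\beta\ne\alpha$ be another exponent occurring in $Q$, and let $i$ be the largest index with $\beta_i\ne\alpha_i$. Then $\beta_i>\alpha_i$. On the cusp, $1>t_1\ge\dots\ge t_\ell>0$. If $i=1$, then $t^{\beta-\alpha}\le t_1\le\gamma$. If $i>1$, then
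\[
t^{\beta-\alpha}\le t_i\prod_{l<i}t_l^{-\alpha_l}\le t_i\,t_{i-1}^{-\Delta}\le t_{i-1}^{K-\Delta}\le\gamma .
\]
So $Q$ has the sign of $Q_\alpha$ throughout the cusp as soon as $\gamma\sum_\beta|Q_\beta|<|Q_\alpha|$.

In the integral case, $|Q_\alpha|\ge1$ and $\sum_\beta|Q_\beta|\le(\Delta+1)^\ell\,2^{2^{cN\ell}}$. This gives the stated value of $\gamma$.
\end{proof}

An evaluation of a program, frozen or not, can be described with one variable per gate and sign conditions of degree at most $4$. For example, $y=\sqrt{|a|}$ means that $y\ge0$ and $y^4=a^2$. Similarly, $y=a\div b$ means that either $b=y=0$, or $b\ne0$ and $yb=a$. A test is a disjunction of three cases. For a constant-free program this description is integral.

In the next two proofs we apply Lemma~\ref{lem_cusp} with $N=O(dS)$ and $\ell\le d+1$, and show that the cusp misses the set in question. This conclusion persists when the cusp shrinks. We may therefore take $K=2^{c_1dS}$ in both proofs, and then choose $\kappa\le1/(2S)$ with $2\kappa\le\gamma$ for both values of $\gamma$. In the constant-free case, $\kappa=2^{-2^{c_2d^2S}}$ is small enough. These are the choices announced in Section~\ref{s_cascade}.

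\begin{proof}[Proof of Proposition~\ref{prop_scales}]
Let $Z\subseteq\rr^{d+1}$ consist of all vectors $(|q_0(x)|,\dots,|q_d(x)|)$, where $x\in\rr^d$ and $q_0,\dots,q_d$ are frozen gates. This set is $O(dS)$-definable: use $d+1$ copies of the gate variables, and a finite disjunction over the choices of gates and patterns. By Fact~\ref{fact_dim}, $Z$ has empty interior, so it contains no cusp. By Lemma~\ref{lem_cusp}, it is disjoint from $C_{d+1}(K,\gamma)$, which contains $C_{d+1}(K,2\kappa)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_stable}]
In case (i), put $X:=\rr^d$. Let $Z$ be the set of pairs $(\tau,\eta)$ of positive numbers for which there are $x\in X$ and a pattern $\sigma$ such that
\[
\tau^2\|x\|^2\le1,\qquad \sigma\text{ has margin }\tau\text{ at }x,\qquad E^\sigma(x)\le\eta,
\]
and the conclusion of the proposition fails for $(x,\sigma,\tau)$. This set is $O(S)$-definable. Indeed, we need one copy of the gate variables for the frozen program, one for the true value $f(x)$, and one for membership in $X$. The conclusion of (ii) can be written as $B^\sigma\ge\tau$ and $|A^\sigma-fB^\sigma|\le\tau B^\sigma$.

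Suppose that $Z$ contains a cusp. Then there are a fixed $\tau>0$ and numbers $\eta_n\to0$ with $(\tau,\eta_n)\in Z$. Choose witnesses $(x_n,\sigma_n)$. There are finitely many patterns, the points $x_n$ are bounded, and $X$ is closed. After passing to a subsequence, we may assume that $\sigma_n=\sigma$ for all $n$ and that $x_n\to x\in X$. Frozen gates are continuous, so $\sigma$ has margin $\tau$ at $x$ and $E^\sigma(x)=0$. By \eqref{eq_true}, $\sigma$ is the true pattern of $x$.

In case (i), failure of the conclusion means that $\sigma$ assigns $1$ to $\sgn(A)$ and that $x_n\notin U$. The first statement gives $f(x)>0$, that is, $x\in U$. Since $U$ is open, this contradicts the second for large $n$.

In case (ii), $B(x)>0$, so $\sigma$ assigns $1$ to $\sgn(B)$. The margin condition gives $B^\sigma(x_n)\ge\tau$ for all $n$. Since the restriction of $f$ to $X$ is continuous,
\[
\frac{A^\sigma(x_n)}{B^\sigma(x_n)}-f(x_n)\ \longrightarrow\ \frac{A(x)}{B(x)}-f(x)=0 .
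\]
The conclusion therefore holds for $(x_n,\sigma,\tau)$ when $n$ is large, which is again a contradiction.

By Lemma~\ref{lem_cusp}, $Z$ is disjoint from $C_2(K,\gamma)$. In particular, $(\tau,\tau^K)\notin Z$ for $0<\tau\le\kappa$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_end}]
(i) Suppose inductively that $\delta_k\le\delta_0$. A complete run of stage $k$ has tolerance $\tau\le\delta_k\le\delta_0\le\kappa$, so $\|x\|\le1/\delta_0\le1/\tau$. Its pattern has margin $\tau$, and
\begin{equation}\label{eq_defect}
E^\sigma(x)\le S\tau^{2K}\le\tau^K\le\delta_k^K .
\end{equation}
This proves \eqref{eq_near}. Levels are at most $1$, so $\delta_{k+1}\le\delta_k^K\le\delta_0$, which completes the induction.

(ii) Suppose that $\delta_k>0$ and that no run of stage $k$ is clean. Write $\tau_j:=\tau_{k,j}$. The $j$th run tests a value whose modulus lies in $(\tau_j^K/2,\,2\tau_j)$. This value is $q_j(x)$ for a frozen gate $q_j$: extend the outcomes of the earlier tests to a pattern in any way. Now $|q_0(x)|<2\kappa$. Since $\tau_j\le\frac12$ and $K^3-1\ge K(K+1)$, we also have
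\[
0<|q_{j+1}(x)|<2\tau_j^{K^3}\le\tau_j^{K(K+1)}\le(\tau_j^K/2)^K<|q_j(x)|^K\qquad(0\le j<d).
\]
This contradicts Proposition~\ref{prop_scales}.

(iii) We have $\delta_0>0$, and $\delta_k=0$ implies $\delta_{k+1}=0$. So it suffices to prove that $\delta_{d+1}=0$. Suppose not. For each $k\le d$, choose a run attaining the maximum in \eqref{eq_cascade}. This run is complete. Let $q_k$ be the frozen gate $E^\sigma$, where $\sigma$ is its pattern. Its level is at most $1$, so \eqref{eq_defect} gives
\[
0<\delta_{k+1}\le q_k(x)\le\delta_k^K .
\]
Thus $0<q_0(x)\le\kappa$ and $0<q_{k+1}(x)\le\delta_{k+1}^K\le q_k(x)^K$ for $k<d$. This again contradicts Proposition~\ref{prop_scales}.
\end{proof}

\subsection{Proofs of the Lemmas on Networks}

\begin{proof}[Proof of Lemma~\ref{lem_run}]
For the $i$th gate the network computes a pair $(u_i,s_i)$, which stands for the value $u_i/s_i$. An input or a constant $t$ receives the pair $(t,1)$. A gate whose arguments are the gates numbered $a$ and $b$ receives
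\[
\begin{array}{ll}
(u_as_b\pm u_bs_a,\ s_as_b)&\text{if it is a sum or a difference,}\\[2pt]
(u_au_b,\ s_as_b)&\text{if it is a product,}\\[2pt]
(\sqrt{|u_as_a|},\ s_a)&\text{if it is a square root,}\\[2pt]
(h_+-h_-,\ h_++h_-+h_0)&\text{if it is a test,}
\end{array}
\]
where
\[
h_\pm:=\min\{1,\ReLU(\pm u_a-\tau s_a)\},\qquad h_0:=\ReLU(\tau^Ks_a-|u_a|).
\]
Since $\tau^K\le\tau$, at most one of $h_+,h_-,h_0$ is non-zero when $s_a\ge0$. By induction, every $s_i$ lies in $[0,1]$. The outputs are
\[
s:=\tau\prod_ls_l,\qquad \widetilde G:=\tau\,u_i\prod_{l\ne i}s_l\quad\text{if $G$ is the $i$th gate}.
\]
Using prefix and suffix products, they cost $O(S)$ units in total. The power $\tau^K$ costs $\log_2K$ units. Normalization is used only for square roots.

If $\tau=0$, all outputs vanish. Let $\tau>0$. We claim that, as long as the run has not aborted, $s_i>0$ and $u_i/s_i$ is the value of the $i$th gate in the run. This is preserved by the first three rules. At a test with argument $p=u_a/s_a$, we have $h_\pm>0$ exactly when $\pm p>\tau$, and $h_0>0$ exactly when $|p|<\tau^K$. This proves the claim, and hence (ii). If the run aborts at the $i$th gate, then $u_i=s_i=0$. Every output has one of these two numbers as a factor, which proves (i).

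Finally, suppose that the run is clean, and put $\theta:=\tau^K/2$. At a test, either $|p|\ge2\tau$ and $s_i\ge\tau s_a$, or $|p|\le\theta$ and $s_i\ge\theta s_a$. In both cases $s_i\ge\theta s_a$. Induction on $i$ gives $s_i\ge\theta^{2^i}$ for all gates. Since $\theta\ge\tau^{2K}$,
\[
s\ge\tau\,\theta^{2^{S+1}}\ge\tau^{1+2^{S+2}K}\ge\tau^M .
\]
This proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_div}]
By taking $n$ square roots, compute $\omega_l:=|w|^{1/2^l}$ for $1\le l\le n$. Set
\[
a_0:=\tfrac12\,u\,\omega_1\cdots\omega_n,\qquad b_0:=w^2,\qquad
a_{l+1}:=\Norm(a_l,b_l),\qquad b_{l+1}:=\Norm(b_l,b_l),
\]
and let $\Div_n(u,w):=2a_{n+1}$. This network has size $O(n)$ and vanishes at $(0,0)$.

Let $w>0$ and $|u/w|\le2\omega_n$. Since $\omega_1\cdots\omega_n=w/\omega_n$, the ratio $a_0/b_0$ equals $u/(2w\omega_n)$, which lies in $[-1,1]$. Whenever $b_l>0$ and $|a_l|\le b_l$, the next pair is $(a_l/\sqrt{b_l},\sqrt{b_l})$, which has the same ratio. After $n+1$ steps we have $b_{n+1}=\omega_n$, and therefore $a_{n+1}=u/(2w)$.
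\end{proof}

\end{document}
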